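# Nonconvexity as an exact size threshold for approximations of mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage models in which the first-stage feasible set is a polytope and the expected recourse cost is a weighted average of affine transforms of one fixed mixed-integer recourse function $Q$. The recourse is rational, complete and sufficiently expensive, and its right-hand side has a density and a finite mean. Let $\rho$ be the largest gap between $Q$ and its convex hull. For every $e>\rho/2$, one linear program of linear size gives the optimal value within $e$ for all first-stage cost vectors. We prove that for every such $Q$ and every $e<\rho/2$ there are instances of length $N$ on which this takes $2^{N^\gamma}$ inequalities, where $\gamma>0$ is an absolute constant. A recent bound on positive semidefinite rank extends the result to semidefinite programs. The same threshold separates polynomial time from NP-hardness. Moreover, branch-and-bound with scenario-wise convex bounds may need exponentially many nodes to reduce its gap by a fixed amount below $\rho$. The main tool is an elementary construction by which any nonconvex recourse function enforces integrality in an arbitrary 0–1 program.

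**Keywords** Stochastic programming · Integer recourse · Convex approximations · Extended formulations · Branch-and-bound

**Mathematics Subject Classification** 90C15 · 90C11 · 90C26 · 68Q17

## 1 Introduction

Let $Q$ be a mixed-integer recourse function, that is,

$$Q(z)=\mathbb E[v(\omega-z)],\qquad v(t)=\min\{qy: Wy\ge t,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad z,t\in\mathbb R^m .$$

Throughout, $q$ and $W$ are rational, and

- (A1) $v(t)<+\infty$ for all $t$,
- (A2) $v(t)>-\infty$ for all $t$,
- (A3) $\omega$ has a probability density function (pdf) $f$ and a finite mean.

We keep $Q$ fixed and study the models

$$\mathrm{OPT}(c)=\min_{x\in X}\{cx+\mathcal Q(x)\},\qquad \mathcal Q(x)=\sum_{s=1}^S p_s\,Q(T_sx+h_s).\tag{1}$$

An *instance* consists of a nonempty polytope $X$, given by linear constraints, and of the probabilities $p_s$, matrices $T_s$ and vectors $h_s$. One may read (1) as a model with a random technology matrix that has $S$ scenarios and is independent of $\omega$. One may also read it as a model with a deterministic technology matrix and $S$ recourse blocks. For $Q(z)=\mathbb E[\lceil\omega-z\rceil^+]$ the second reading is simple integer recourse.

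Let $\operatorname{co}Q$ be the largest convex function below $Q$. Following Aubin and Ekeland [2], we measure the *nonconvexity* of $Q$ by

$$\rho:=\sup_{z\in\mathbb R^m}\{Q(z)-\operatorname{co}Q(z)\}.$$

The distance from $Q$ to the convex functions, in the supremum norm, is $\rho/2$.

Convex approximations have been developed for simple integer recourse [15], totally unimodular (TU) recourse [20, 21, 25] and general mixed-integer recourse [19]; see [16] for recent work. Romeijnders, van der Vlerk and Klein Haneveld [21] bound the error of the shifted LP-relaxation in the TU case by total variations of densities. They also prove that no convex function has a smaller worst-case uniform error.

That optimality theorem leaves the underlying question open, because a small uniform error is not needed for optimization. The convex hull of $\mathcal Q$ on $X$ may be far from $\mathcal Q$, and still it gives the exact value $\mathrm{OPT}(c)$ for every $c$. The approximations of [25] were designed to deliver a convex hull, although they do so only in special cases [20], and the scaled cuts of [24] converge to it. So the question is whether an approximating model *of moderate size* can do better than convexifying each term of (1) separately.

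We show that in the worst case it cannot, whatever the recourse function. For every $Q$ satisfying our assumptions the following holds.

1. Linear formulations that do not depend on $c$ reach any error above $\rho/2$ with linear size. For any error below $\rho/2$ they need size $2^{N^\gamma}$ on some instances of length $N$, and so do semidefinite formulations (Theorem 4).
2. Scenario-wise convex bounds leave a gap of at most $\rho$. Reducing this gap by a fixed amount may take $2^{\Omega(S)}$ branch-and-bound nodes, even if $X$ is a cube (Theorem 5).
3. Any error above $\rho/2$ in the optimal value is attainable in polynomial time, and any error below it is NP-hard. For the optimality gap of a solution the threshold is $\rho$ (Theorem 6).

The first two statements need no complexity assumption. The first uses a rank bound of Braun and Pokutta [8], which builds on Rothvoss [22]. Its semidefinite part uses the preprint [17] instead.

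Hardness results for stochastic programs such as [12] rest on the difficulty of computing an expectation, whereas here the function $Q$ is fixed. Closer to our work are the inapproximability results for quadratic programming in [6, 13], and the thresholds for individual concave coverage functions in [5]. These use probabilistically checkable proofs (PCPs). Relaxations of separable power functions over a polytope are analyzed in [11], and lower bounds for general branching in integer programming are given in [10].

To bound the size of formulations we need one instance that serves all cost vectors of a given 0–1 program. We construct it directly, without the PCP theorem. Its ingredients are the low-degree extension of [3] and locally consistent distributions in the style of Sherali and Adams [23]. The idea that exact linear constraints can replace a PCP occurs in [7] for other problems.

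Section 1.1 records some properties of $Q$. Section 2 constructs the first-stage polytope, and Sect. 3 combines it with $Q$ to simulate 0–1 programs. The three statements above are proved in Sect. 4, where we also compute $\rho$ for simple integer recourse with a unimodal density. Section 5 concludes.

### 1.1 Properties of $Q$ and $\rho$

We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for the uniform average over a finite set. The first lemma gives the positive results.

**Lemma 1** *The function $Q$ is uniformly continuous and $\rho$ is finite. For every $e>\rho/2$ there is a maximum $\hat Q$ of finitely many rational affine functions with $\|Q-\hat Q\|_\infty\le e$.*

*Proof* See the Appendix. □

The second lemma contains all that the negative results use about $Q$.

**Lemma 2** *Let $0<\varepsilon<\rho$. There are rational points $z^1,\dots,z^J$, not all equal, and a constant $L>0$ such that $\bar z:=\operatorname{avg}_j z^j$ and $\kappa:=\operatorname{avg}_jQ(z^j)$ satisfy*

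(i) $\operatorname{co}Q(\bar z)\ge\kappa-\varepsilon$,

(ii) $Q(z)\ge\kappa+\rho-2\varepsilon-L|z-\bar z|^2$ *for all* $z\in\mathbb R^m$.

*Proof* See the Appendix. □

## 2 Integral shares and concentrated distributions

This section does not involve $Q$. Let $K\subset[0,1]^n$ be a rational polytope, and let $K_I$ be the convex hull of its 0–1 points.

**Definition 1** The *integral share* of $a\in K$ is

$$\tau(a):=\max\{\tau\in[0,1]: a\in\tau K_I+(1-\tau)K\},$$

with $\tau(a):=0$ if $K_I$ is empty.

The function $\tau$ is concave on $K$. We will lift $K$ to a polytope whose points consist of many probability distributions, in such a way that these can be concentrated only if the integral share is positive. As a preparation we give $K$ a description in which nearly integral points can be rounded. For $b\in[0,1]^{n'}$, put $\phi(b):=\max_i\min\{b_i,1-b_i\}$.

**Lemma 3** *In polynomial time one can compute a polytope $K'\subset[0,1]^{n'}$ such that the projection $\pi$ onto the first $n$ coordinates has the following properties.*

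(i) *$\pi(K')\subset K$, and every 0–1 point of $K$ is the projection of a 0–1 point of $K'$.*

(ii) *If $b\in K'$ and $\phi(b)<1/3$, then the nearest 0–1 vector $b^*$ satisfies $\pi b^*\in K$, and $\tau(\pi b)\ge1-\phi(b)$.*

*Proof* Write $K=\{a\in[0,1]^n:Ga\le g\}$ with integer data. Choose $\nu$ such that all slacks at 0–1 points are less than $2^\nu$, and consider the equations

$$Ga+\sum_{l=0}^{\nu-1}2^lw^l=g,\tag{2}$$

where all components of $a,w^0,\dots,w^{\nu-1}$ lie in $[0,1]$. A Boolean circuit of polynomial size checks (2) on 0–1 inputs. With one additional variable per gate we obtain a formula, with at most three literals per clause, whose satisfying assignments restrict exactly to the 0–1 solutions of (2).

Let $K'$ consist of the vectors $b=(a,w,\text{gate variables})$ in the unit cube that satisfy (2) and for which the literals of each clause sum to at least 1. Then (i) holds.

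Suppose that $\phi:=\phi(b)<1/3$. Every clause has a literal of value at least $1/3$, and this literal is rounded to 1. Hence $b^*$ satisfies the formula, and therefore also (2). If $\phi=0$ we are done. Otherwise $b':=b^*+(b-b^*)/\phi$ lies in the unit cube and satisfies (2), so that $\pi b'\in K$. Now $\pi b=(1-\phi)\pi b^*+\phi\,\pi b'$ proves (ii). □

Fix a rational $\eta\in(0,1]$. Let $k\ge2$ be the smallest integer with $k^k\ge n'$, let $\ell$ be the smallest prime with $\ell\ge6k^2/\eta$, and let $F$ be the field with $\ell$ elements. Choose distinct points $u^1,\dots,u^{n'}\in\{0,\dots,k-1\}^k\subset F^k$. Let $\mathcal P$ be the set of univariate polynomials over $F$ of degree less than $k$. For $u\in F^k$ and $t\in F$, let $u[j,t]$ denote $u$ with its $j$th coordinate replaced by $t$.

**Definition 2** A point $x$ of the *lifted polytope* $X$ consists of probability distributions $x_u$ on $F$, $x_{u,u'}$ on $F^2$, and $x_{u,u',j}$ on $\mathcal P^2$, for all $u,u'\in F^k$ and $j=1,\dots,k$. They satisfy the following constraints.

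- (L1) The first marginal of $x_{u,u'}$ is $x_u$, and $x_{u,u}$ is supported on the diagonal.
- (L2) If $(g,g')$ is drawn from $x_{u,u',j}$, then $(g(t),g'(t'))$ has distribution $x_{u[j,t],\,u'[j,t']}$, for all $t,t'\in F$.
- (L3) For all $u\in F^k$, $\alpha\in F$ and $i\le n'$, we have $x_{u,u^i}(\alpha,\beta)=0$ unless $\beta\in\{0,1\}$. If $x_u(\alpha)>0$, then the vector $b^{u,\alpha}$ with components $x_{u,u^i}(\alpha,1)/x_u(\alpha)$ belongs to $K'$.

These constraints are linear: for (L3), multiply the constraints of $K'$ by $x_u(\alpha)$. The polytope $X$ may be empty. We define

$$a(x):=\operatorname{avg}_u\sum_\alpha x_u(\alpha)\,\pi b^{u,\alpha},\qquad C(x):=\operatorname{avg}_u\sum_\alpha x_u(\alpha)^2,$$

where terms with $x_u(\alpha)=0$ are omitted. The map $a(\cdot)$ is linear and sends $X$ into $K$. The *concentration* $C(x)$ equals 1 exactly when all $x_u$ are point masses.

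The next lemma is the core of the construction. It concerns

$$E_\alpha(u,u'):=x_u(\alpha)^2-\sum_\beta x_{u,u'}(\alpha,\beta)^2,$$

which is the probability that two independent draws from $x_{u,u'}$ both have first component $\alpha$ but have different second components.

**Lemma 4** *Every $x\in X$ satisfies*

$$\operatorname{avg}_u\sum_\alpha\max_{u'}E_\alpha(u,u')\le\eta/3 .$$

*Proof* Put $\lambda:=1-(k-1)/\ell$, so that $\lambda^k\ge1-\eta/6\ge1/2$. Two distinct members of $\mathcal P$ differ on at least a fraction $\lambda$ of $F$. Let $D(u,u')$ be the probability that two independent draws from $x_{u,u'}$ differ. By (L1),

$$D(u,u')=1-|x_u|^2+\sum_\alpha E_\alpha(u,u'),\qquad D(u,u)=1-|x_u|^2.\tag{3}$$

Fix $u,u',j$, and draw $(g_1,g_1')$ and $(g_2,g_2')$ independently from $x_{u,u',j}$. By (L2), evaluating them at $(t,t')$ gives two independent draws from $x_{u[j,t],u'[j,t']}$. We use this in two ways.

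First we move both points. If the two evaluations at $(u_j,u_j')$ differ, then $g_1\ne g_2$ or $g_1'\ne g_2'$. In that case the evaluations at $(t,t)$ differ for at least a fraction $\lambda$ of all $t$. Hence

$$\operatorname{avg}_tD(u[j,t],u'[j,t])\ge\lambda D(u,u').$$

Apply this successively for $j=1,\dots,k$. After the last step the two points coincide and are uniformly distributed on $F^k$. Therefore, for all $u,u'$,

$$1-C(x)=\operatorname{avg}_wD(w,w)\ge\lambda^kD(u,u')\ge D(u,u')-\eta/6 .$$

Averaging over $u$ and $u'$ and substituting (3), we find that the terms $1-C(x)$ cancel. This leaves

$$\operatorname{avg}_{u,u'}\sum_\alpha E_\alpha(u,u')\le\eta/6.\tag{4}$$

Next we move only the second point. Suppose that $g_1(u_j)=g_2(u_j)=\alpha$ and $g_1'(u_j')\ne g_2'(u_j')$. Then $g_1'(t')\neq g_2'(t')$ for at least a fraction $\lambda$ of all $t'$. Hence $\operatorname{avg}_{t'}E_\alpha(u,u'[j,t'])\ge\lambda E_\alpha(u,u')$. Applying this for $j=1,\dots,k$ gives

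$$\operatorname{avg}_wE_\alpha(u,w)\ge\tfrac12E_\alpha(u,u')\qquad\text{for every }u'.$$

Together with (4), this proves the lemma. □

**Theorem 1** *For fixed $\eta$, the polytope $X$ can be computed from $K$ in polynomial time, and the degree of the polynomial does not depend on $\eta$. Moreover,*

(i) *every 0–1 point of $K$ equals $a(x)$ for some $x\in X$ in which all $x_u$ are point masses;*

(ii) *$\tau(a(x))\ge C(x)-\eta$ for all $x\in X$;*

(iii) *from any rational $x\in X$ with $C(x)>\eta$, a 0–1 point of $K$ can be computed in polynomial time.*

*Proof* The size of $X$ is polynomial in $\ell^k$ and the size of $K'$. By Bertrand's postulate $\ell\le14k^2/\eta$, so that $\ell^k=O(k^{3k})$ for fixed $\eta$. By the minimality of $k$ we have $k^k\le(n')^2$ for large $n'$. This proves the first claim.

For (i), extend the given point to a 0–1 point $b$ of $K'$. By interpolation there is a polynomial $P:F^k\to F$, of degree less than $k$ in each variable, with $P(u^i)=b_i$ for all $i$. Let $x_u$ and $x_{u,u'}$ be the point masses at $P(u)$ and $(P(u),P(u'))$. Let $x_{u,u',j}$ be the point mass at the pair of polynomials $t\mapsto P(u[j,t])$ and $t\mapsto P(u'[j,t])$. Then (L1)–(L3) hold and $a(x)=\pi b$.

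For (ii), let $x_u(\alpha)>0$ and $b=b^{u,\alpha}$. By (L3),

$$E_\alpha(u,u^i)=2x_u(\alpha)^2\,b_i(1-b_i)\ge x_u(\alpha)^2\min\{b_i,1-b_i\}.$$

Thus Lemma 4 yields

$$\operatorname{avg}_u\sum_\alpha x_u(\alpha)^2\big(1-3\phi(b^{u,\alpha})\big)\ge C(x)-\eta.\tag{5}$$

By Lemma 3 and the concavity of $\tau$,

$$\tau(a(x))\ge\operatorname{avg}_u\sum_\alpha x_u(\alpha)\big(1-3\phi(b^{u,\alpha})\big)^+ .$$

The right-hand side is at least the left-hand side of (5), which proves (ii).

If $C(x)>\eta$, then (5) shows that $\phi(b^{u,\alpha})<1/3$ for some $u$ and $\alpha$. Rounding this vector proves (iii). □

## 3 Simulation of 0–1 programs by a recourse function

We now choose scenarios that turn a lack of concentration into a recourse cost of almost $\rho$.

**Theorem 2** *Let $0<\varepsilon<\rho$. There are constants $\kappa\in\mathbb R$ and $\theta\in(0,1]$ with the following property. From any rational polytope $K\subset[0,1]^n$ one can compute in polynomial time the data of a model (1), possibly with $X$ empty, and a linear map $a(\cdot)$ with $a(X)\subset K$, such that*

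(i) *every 0–1 point of $K$ equals $a(x)$ for some $x\in X$ with $\mathcal Q(x)=\kappa$;*

(ii) *for all $x\in X$,*
$$\mathcal Q(x)\ge\kappa-\varepsilon+\rho\big(1-\tau(a(x))/\theta\big)^+;$$

(iii) *from any rational $x\in X$ with $\mathcal Q(x)<\kappa+\rho-\varepsilon$, a 0–1 point of $K$ can be computed in polynomial time.*

*The degree of the polynomial depends neither on $Q$ nor on $\varepsilon$.*

*Proof* It suffices to prove the statement with $3\varepsilon$ in place of $\varepsilon$ in (ii) and (iii). Take $z^1,\dots,z^J$, $\kappa$ and $L$ from Lemma 2, and read the superscripts modulo $J$. Put

$$V:=\operatorname{avg}_j|z^j-\bar z|^2>0,\qquad\theta:=\min\{1,\rho/(LV)\}.$$

Let $X$ be the lifted polytope for a rational $\eta\le\min\{1,\varepsilon/(LV)\}$.

Identify $\alpha\in F$ with its binary digits $\alpha_1,\dots,\alpha_\nu$, where $\nu=\lceil\log_2\ell\rceil$. For $\sigma\in(\mathbb Z/J)^{\nu+1}$ define

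$$j(\sigma,\alpha):=\sigma_0+\sum_{i=1}^\nu\sigma_i\alpha_i .$$

If $\sigma$ is uniform, then these indices are uniform and pairwise independent. Indeed, the difference of two of them contains some $\sigma_i$ with coefficient $\pm1$ and does not contain $\sigma_0$.

The scenarios are the pairs $(u,\sigma)$ with $u\in F^k$. They have equal probabilities, $h_{u,\sigma}=0$, and

$$T_{u,\sigma}x:=\sum_\alpha x_u(\alpha)\,z^{j(\sigma,\alpha)} .$$

Their number is $\ell^kJ^{\nu+1}$, where $J^{\nu+1}$ is polylogarithmic in $n'$. This gives the claim on the running time.

If $x_u$ is a point mass, then $\operatorname{avg}_\sigma Q(T_{u,\sigma}x)=\kappa$. So (i) follows from Theorem 1 (i). For arbitrary $x\in X$, pairwise independence gives

$$\operatorname{avg}_\sigma T_{u,\sigma}x=\bar z,\qquad\operatorname{avg}_\sigma|T_{u,\sigma}x-\bar z|^2=V|x_u|^2.$$

Using Jensen's inequality for $\operatorname{co}Q$ and both parts of Lemma 2, we obtain

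$$\mathcal Q(x)\ge\kappa+\max\{-\varepsilon,\ \rho-2\varepsilon-LV\,C(x)\}.\tag{6}$$

Now (ii) follows from $C(x)\le\tau(a(x))+\eta$ and $LV\le\rho/\theta$. If $\mathcal Q(x)<\kappa+\rho-3\varepsilon$, then (6) implies $C(x)>\eta$, and (iii) follows from Theorem 1 (iii). □

For $d\in\mathbb R^n$, let $\mathrm{LP}(d)$ and $\mathrm{IP}(d)$ denote the minimum of $da$ over $K$ and over $K_I$, respectively.

**Corollary 1** *In the setting of Theorem 2, suppose that $K_I\ne\emptyset$. For $d\in\mathbb R^n$ define $c$ by $cx=d\,a(x)$. Then*

$$\mathrm{LP}(d)+\min\big\{\rho,\ \theta\,(\mathrm{IP}(d)-\mathrm{LP}(d))\big\}-\varepsilon\ \le\ \mathrm{OPT}(c)-\kappa\ \le\ \mathrm{IP}(d).$$

*Proof* The upper bound follows from Theorem 2 (i). Put $G=\mathrm{IP}(d)-\mathrm{LP}(d)$. For $x\in X$ and $\tau=\tau(a(x))$ we have $cx\ge \mathrm{LP}(d)+\tau G$. Add the inequality of Theorem 2 (ii), and use $\tau G+\rho(1-\tau/\theta)^+\ge\min\{\rho,\theta G\}$. □

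Thus a single recourse model recovers a fixed fraction of the integrality gap of $K$, up to the cap $\rho$, for all cost vectors at once.

## 4 Approximations of two-stage recourse models

### 4.1 Linear and semidefinite formulations

**Definition 3** A *linear formulation of size $r$* is a closed proper convex function $\hat{\mathcal Q}$ of $x$, with values in $\mathbb R\cup\{+\infty\}$, whose epigraph is a projection of a set

$$\{w: Ew=g,\ \mathcal A(w)\in\mathbb R^r_+\}$$

with $\mathcal A$ affine. For a *semidefinite formulation*, $\mathbb R_+^r$ is replaced by the cone of positive semidefinite $r\times r$ matrices. The *error* of a formulation is

$$\sup_c\Big|\inf_x\{cx+\hat{\mathcal Q}(x)\}-\mathrm{OPT}(c)\Big|.$$

A formulation may depend on the instance in any way and need not be efficiently computable, but it does not depend on $c$. Examples are continuous recourse models with modified data and finitely many scenarios, and finite collections of optimality cuts with auxiliary variables. By conjugacy, the error equals the uniform distance from $\hat{\mathcal Q}$ to the convex hull of $\mathcal Q$ on $X$.

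We use the following known bounds. For a vertex set $U$, let $\delta(U)$ be the set of edges leaving $U$.

**Theorem 3** *Fix $0<\mu<1$. For even $n$, consider the matrix with entries $|M\cap\delta(U)|-\mu$, indexed by the odd vertex sets $U$ and the perfect matchings $M$ of the complete graph on $n$ vertices.*

(a) *Its nonnegative rank is $2^{\Omega(n)}$* [8, Theorems 2.8 and 3.1].

(b) *Its positive semidefinite rank is $2^{\Omega(n)}$* [17].

**Theorem 4** *There is an absolute constant $\gamma>0$ such that the following holds for every $Q$.*

(i) *If $e>\rho/2$, then every instance has a linear formulation with error at most $e$ and size at most $r_X+O(S)$, where $r_X$ is the number of inequalities describing $X$. The implied constant depends only on $Q$ and $e$.*

(ii) *If $0\le e<\rho/2$, then there are rational instances of arbitrarily large encoding length $N$ for which every linear or semidefinite formulation with error at most $e$ has size at least $2^{N^\gamma}$.*

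*Proof* For (i), replace $Q$ in (1) by the function $\hat Q$ of Lemma 1.

For (ii), put $\varepsilon:=(\rho-2e)/2$. Let $K$ be the set of edge vectors $a$ of the complete graph on $n$ vertices, $n$ even, with $0\le a\le1$ and total weight 1 at every vertex. Its 0–1 points are the perfect matchings. Apply Theorem 2 to $K$. The resulting instance has length $N\le n^{O(1)}$, with an absolute exponent, for large $n$.

Let $\hat{\mathcal Q}$ be a formulation of size $r$ with error at most $e$, and put

$$P:=\{x:\hat{\mathcal Q}(x)\le\kappa+e\}.$$

For every perfect matching $M$ there is an $x^M\in X$ such that $a(x^M)$ is the incidence vector of $M$ and $\mathcal Q(x^M)=\kappa$. Since $\hat{\mathcal Q}$ is closed and convex,

$$\hat{\mathcal Q}(x^M)=\sup_c\Big\{\inf_x\{cx+\hat{\mathcal Q}(x)\}-cx^M\Big\}\le\sup_c\{\mathrm{OPT}(c)+e-cx^M\}\le\kappa+e .$$

Hence $x^M\in P$.

For an odd set $U$, write $a_U(x)$ for the total weight of $a(x)$ on $\delta(U)$, and take $cx=(\rho/\theta)\,a_U(x)$. The corresponding vector $d$ has $\mathrm{LP}(d)\ge0$ and $\mathrm{IP}(d)\ge\rho/\theta$. As $\theta\le1$, Corollary 1 gives $\mathrm{OPT}(c)\ge\kappa+\rho-\varepsilon$. Every $x\in P$ therefore satisfies

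$$(\rho/\theta)\,a_U(x)+\kappa+e\ \ge\ cx+\hat{\mathcal Q}(x)\ \ge\ \kappa+\rho-\varepsilon-e.$$

That is, $a_U(x)\ge\mu$ on $P$, where $\mu:=\theta\varepsilon/\rho\in(0,1)$ does not depend on $n$.

We finish with the usual factorization argument [14, 26]. The set $P$ is a slice of the epigraph of $\hat{\mathcal Q}$. So it is the projection $w\mapsto x(w)$ of a set $Z$ as in Definition 3, with the same $r$. Replace the cone by its smallest face containing $\mathcal A(Z)$. This face is a cone of the same type and of size at most $r$, and $\mathcal A(Z)$ meets its relative interior. Conic duality then gives elements $Y_U$ of its dual cone and numbers $\mu_U\ge0$ such that

$$a_U(x(w))-\mu=\langle Y_U,\mathcal A(w)\rangle+\mu_U,\qquad w\in Z.$$

Evaluating at preimages of the points $x^M$ gives a nonnegative, respectively positive semidefinite, factorization of the matrix in Theorem 3, of size at most $r+1$. Hence $r=2^{\Omega(n)}$, and (ii) follows. □

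*Remark 1* A few binary variables do not help. A mixed-binary linear model with $b$ binary variables and $r$ inequalities describes a union of at most $2^b$ polyhedra. The closed convex hull of this union has the same optimal values and a description of size at most $2^b(r+1)$ [4]. On the instances of (ii), error at most $e$ thus requires $b+\log_2(r+1)\ge N^\gamma$.

### 4.2 Branch-and-bound with scenario-wise bounds

Exact methods such as [1, 9] divide the first-stage feasible set into convex regions, and bound the objective on each region scenario by scenario. For a convex set $Y\subset X$, let $Q_s^Y$ be the largest convex function on $Y$ below $x\mapsto Q(T_sx+h_s)$, and define

$$\mathrm{LB}(Y):=\inf_{x\in Y}\Big\{cx+\sum_sp_sQ_s^Y(x)\Big\}.$$

This is the best bound obtainable from convex underestimators of the individual terms. In particular it is at least as strong as the Lagrangian bound that relaxes nonanticipativity between the $S$ scenarios. Since $\operatorname{co}Q\ge Q-\rho$, the root bound satisfies $\mathrm{LB}(X)\ge\mathrm{OPT}(c)-\rho$.

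The next result allows arbitrary branching rules. It does not use Sects. 2 and 3, and the data of its instances are real.

**Theorem 5** *Let $0<\varepsilon<\rho$. There is a $\zeta>0$ such that for every sufficiently large $S$ there is an instance with $S$ equally likely scenarios and $X$ a cube in $\mathbb R^{mS}$ for which the following holds with $c=0$. Every cover of $X$ by at most $\exp(\zeta S)$ convex subsets contains a set $Y$ with*

$$\mathrm{LB}(Y)\le\mathrm{OPT}(0)-\rho+\varepsilon .$$

*Proof* It suffices to prove the bound with $4\varepsilon$. Take the points of Lemma 2, and put $u^j:=z^j-\bar z$ and $D:=\max_j|u^j|$. Let $H$ be the maximum of $|Q|$ on $\{\bar z,z^1,\dots,z^J\}$.

Choose $R>0$ with $LmR^2\le\varepsilon$. Let $X=[-R,R]^{mS}$ and $h_s=\bar z$. The matrices $T_s$ are the row blocks of an orthogonal matrix $T$, to be chosen below. For every such $T$, Lemma 2 (ii) gives

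$$\mathcal Q(x)\ge\kappa+\rho-2\varepsilon-L|x|^2/S\ge\kappa+\rho-3\varepsilon,\qquad x\in X.$$

So we have to find a set $Y$ in the cover with $\mathrm{LB}(Y)\le\kappa+\varepsilon$.

For $\beta\in(0,1)$ put

$$t:=\frac{R}{D\sqrt{8\beta}},\qquad\zeta:=4m\exp(-t^2/2),\qquad\chi:=(\beta/J)^J.$$

As $\beta\downarrow0$, the number $\zeta$ tends to zero faster than any power of $\beta$. Fix $\beta$ so small that

$$t\ge2,\qquad 4J\zeta\le\beta\chi,\qquad 2H(2J+1)\beta\le\varepsilon .$$

Let $\xi=(\xi_1,\dots,\xi_S)$ have independent blocks, each equal to 0 with probability $1-\beta$ and otherwise drawn uniformly from the list $u^1,\dots,u^J$. Call $\xi$ *sparse* if at most $2\beta S$ of its blocks are nonzero. By Markov's inequality, this has probability at least $1/2$.

We first choose $T$. Fix a sparse $\xi$, so that $|\xi|\le D\sqrt{2\beta S}$. For a uniformly random orthogonal $T$, the vector $T^\top\xi$ is distributed as $|\xi|g/|g|$, where $g$ is standard normal in $\mathbb R^{mS}$. It lies in $X$ if $\|g\|_\infty\le t$ and $|g|^2\ge mS/4$. The first of these events has probability at least

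$$\big(1-2\exp(-t^2/2)\big)^{mS}\ge\exp(-\zeta S).$$

Given the first event, the components of $g$ are independent truncated normals with second moment above $1/2$. So the second event has conditional probability at least $1/2$ for large $S$. By averaging, we can fix $T$ such that

$$\mathbb P\{\xi\text{ is sparse and }T^\top\xi\in X\}\ge\tfrac14\exp(-\zeta S).$$

Any cover as in the theorem then contains a set $Y$ for which $A:=\{\xi\text{ sparse}:T^\top\xi\in Y\}$ has probability at least $\frac14\exp(-2\zeta S)$. Draw independent copies $\xi^1,\dots,\xi^J$. Their average has a value $w$, of positive probability, such that

$$\mathbb P\{\xi^1,\dots,\xi^J\in A\mid\operatorname{avg}_j\xi^j=w\}\ge4^{-J}\exp(-2J\zeta S).\tag{7}$$

Call a tuple in $A^J$ with average $w$ *admissible*. Admissible tuples exist by (7). Hence $\bar x:=T^\top w$ lies in $Y$, and $w$ has at most $2J\beta S$ nonzero blocks.

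Conditionally on the average being $w$, the tuples $(\xi_s^1,\dots,\xi_s^J)$, $s=1,\dots,S$, remain independent. If $w_s=0$, then the $s$th tuple equals $(u^1,\dots,u^J)$ with conditional probability at least $\chi$. Let $B$ be the number of indices $s$ with $w_s=0$ at which no admissible tuple shows this pattern. The left-hand side of (7) is at most $(1-\chi)^B$, so for large $S$,

$$B\le(2J\zeta S+J\log4)/\chi\le\beta S .$$

Every admissible tuple represents $\bar x$ as an average of points of $Y$. It follows that

$$Q_s^Y(\bar x)\le\operatorname{avg}_jQ(\bar z+\xi_s^j)\le H .$$

For all but $(2J+1)\beta S$ indices $s$, we can choose the tuple so that the middle expression equals $\kappa$. Hence $\mathrm{LB}(Y)\le\kappa+2H(2J+1)\beta\le\kappa+\varepsilon$. □

*Remark 2* On these instances the exponent has the right order. The set $TX$ lies in a ball of radius $R\sqrt{mS}$, which meets only $2^{O(S)}$ cells of a cubic grid with fixed mesh. Since $Q$ is uniformly continuous, branching on these cells reduces the gap below any prescribed constant.

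### 4.3 Polynomial-time algorithms

Here the input consists of a rational instance and a rational vector $c$, while $Q$ and $e$ are fixed.

**Theorem 6** *Consider the tasks of computing (a) a number within $e$ of $\mathrm{OPT}(c)$, and (b) a point $x\in X$ with $cx+\mathcal Q(x)\le\mathrm{OPT}(c)+2e$. Both can be solved in polynomial time if $e>\rho/2$. Each of them is NP-hard if $0\le e<\rho/2$.*

*Proof* If $e>\rho/2$, replace $Q$ by the function $\hat Q$ of Lemma 1 and solve the resulting linear program.

Let $e<\rho/2$ and $\varepsilon=(\rho-2e)/2$. Given a Boolean formula in conjunctive normal form, let $K$ be the set of points in the unit cube satisfying its clause inequalities. Apply Theorem 2 and take $c=0$. If $X$ is empty, then the formula is unsatisfiable.

Otherwise, $\mathrm{OPT}(0)\le\kappa$ if the formula is satisfiable. If it is not, then $\tau\equiv0$ and $\mathrm{OPT}(0)\ge\kappa+\rho-\varepsilon>\kappa+2e$. Comparing the output of (a) with a fixed rational number between $\kappa+e$ and $\kappa+\rho-\varepsilon-e$ decides which case holds.

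For a satisfiable formula, the output of (b) has $\mathcal Q(x)\le\kappa+2e<\kappa+\rho-\varepsilon$. Theorem 2 (iii) then yields a satisfying assignment. □

In particular, unless P = NP, the models (1) can be solved to every fixed additive accuracy in polynomial time if and only if $Q$ is convex.

### 4.4 Simple integer recourse

Let $Q(z)=\mathbb E[\lceil\omega-z\rceil^+]$, $z\in\mathbb R$. For unimodal $f$, the threshold is determined by the packed density of [21], which we extend periodically as $f_1(t)=\sum_{k\in\mathbb Z}f(t+k)$.

**Proposition 1** *If $f$ is unimodal, then*

$$\rho=\max_{z\le z'\le z+1}\int_z^{z'}(f_1(t)-1)\,dt.\tag{8}$$

*Proof* Let $\Phi$ be the distribution function of $\omega$ and $\mu$ a mode of $f$. We have

$$Q(z)=\sum_{k\ge0}(1-\Phi(z+k))=R(z)-z+\psi(z),$$

where $R(z):=\sum_{k\ge1}\Phi(z-k)$ and $\psi(z):=z+\mathbb E\lceil\omega-z\rceil$. Thus $Q$ is convex on $[\mu,\infty)$ and $R$ is convex on $(-\infty,\mu+1]$. The function $\psi$ has period 1, and $\psi(z)-\psi(z')$ is the integral in (8). So the right-hand side of (8) equals $\Omega:=\max\psi-\min\psi$.

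Since $R(z)\to0$ as $z\to-\infty$, considering a maximizer of $\psi$ between two minimizers far to the left shows that $\rho\ge\Omega$.

Conversely, let $z^*\in[\mu,\mu+1)$ minimize $\psi$, and put $G_0(z):=R(z)-z+\psi(z^*)$. Define $G=G_0$ to the left of $z^*$ and $G=Q$ to the right. Since $Q\ge G_0$ with equality at $z^*$, the right derivative of $Q$ at $z^*$ is at least that of $G_0$. Hence $G$ is convex. As $0\le Q-G\le\Omega$, we obtain $\rho\le\Omega$. □

**Example 1** If $\omega$ is uniform on an interval of length $l$, and $\alpha$ is the fractional part of $l$, then $\rho=\alpha(1-\alpha)/l$. The lower bounds above therefore apply unless $l$ is an integer. If $\omega$ is normal, then $f_1$ is not constant, so they apply for every variance.

Finally we return to the error bound of [21]. For TU recourse with independent right-hand sides whose densities have total variation $B$, Theorem 6 of that paper bounds the uniform error of the shifted LP-relaxation by

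$$\mathcal E:=\tfrac12\sum_i\lambda_i^*\,h(B),\qquad h(B)=\begin{cases}B/8,&0<B\le4,\\1-2/B,&B\ge4.\end{cases}$$

Here $\lambda_i^*$ is the largest $i$th component of a dual feasible solution of the second-stage LP-relaxation.

**Corollary 2** *For every $B>0$ and $0\le\alpha<1$, there are simple integer recourse models with a deterministic technology matrix, independent right-hand sides with densities of total variation $B$, and arbitrarily large encoding length $N$, for which every linear or semidefinite formulation with error at most $\alpha\mathcal E$ has size at least $2^{N^\gamma}$.*

*Proof* The proof of Theorem 7 in [21] gives a compactly supported pdf of total variation $B$ for which every convex function is at distance at least $h(B)/2$ from $Q$. For this pdf, $\rho\ge h(B)$. Read (1) as a simple integer recourse model with $S$ rows and costs $p_s$. Then $\lambda_s^*=p_s$, so that $\mathcal E=h(B)/2\le\rho/2$. Now apply Theorem 4 (ii). □

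## 5 Summary and conclusions

For every mixed-integer recourse function satisfying (A1)–(A3), with rational $q$ and $W$, the number $\rho$ determines what approximations of the models (1) can guarantee. Convexifying each term separately gives optimal values up to an error arbitrarily close to $\rho/2$. Any fixed improvement requires, in the worst case, formulations of size $2^{N^\gamma}$, and it is NP-hard to compute. Branch-and-bound with scenario-wise bounds may need $2^{\Omega(S)}$ nodes to improve on its root guarantee.

In particular, the convex hull of an expected integer recourse cost on a polytope cannot in general be represented by a continuous recourse model of polynomial size. The total variation bound of [21] remains optimal when only optimal values are compared and polynomial size is required.

The lower bounds in Theorems 4–6 use only Lemma 2. They therefore hold for every continuous function with $0<\rho<\infty$, whether or not it is a recourse function. They are worst-case statements, and we have not optimized the exponent $\gamma$. It remains open whether Theorem 4 holds with a size exponential in the number of first-stage variables, and which structures of $X$ and $T_s$ permit smaller errors.

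## Appendix

*Proof of Lemma 1* Let $v_{LP}$ be the value function of the LP-relaxation. Put $\bar w_i=\sum_j|W_{ij}|$, and let $\bar y$ be feasible for $v(\bar w)$. If $y$ is feasible for $v_{LP}(t)$, then $\lceil y\rceil+\bar y$ is feasible for $v(t)$. Hence

$$v_{LP}\le v\le v_{LP}+\|q\|_1+q\bar y .$$

By (A1) and (A2), $v_{LP}$ is finite everywhere. So $v_{LP}(t)=\max_{\lambda\in\Lambda}\lambda t$, where $\Lambda=\{\lambda\ge0:\lambda W\le q\}$ is a nonempty rational polytope.

The function $v$ is measurable, being an infimum of countably many LP value functions. Thus $Q$ is the sum of a Lipschitz function and the convolution of a bounded measurable function with an integrable one, and it is uniformly continuous. By (A3), $Q(z)-v_{LP}(-z)$ is bounded. The same then holds for $G:=\operatorname{co}Q$ in place of $Q$, and $\rho$ is finite.

It follows that the conjugate $G^*$ is bounded on $-\Lambda$ and infinite elsewhere. A closed convex function that is finite on a polytope is continuous on it [18, Theorem 10.2]. Given $\varepsilon>0$, take a rational triangulation of $-\Lambda$ such that $G^*$ varies by at most $\varepsilon/2$ on each simplex. For each vertex $u^j$ choose a rational $\beta_j\in[G^*(u^j),G^*(u^j)+\varepsilon/2]$, and put

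$$\hat G(z):=\max_j(u^jz-\beta_j).$$

Then $\hat G\le G$. Writing $u\in-\Lambda$ as a convex combination of the vertices of its simplex gives $uz-G^*(u)\le\hat G(z)+\varepsilon$, so that $G\le\hat G+\varepsilon$. Adding to $\hat G$ a rational constant within $\varepsilon$ of $\rho/2$ yields $\hat Q$ with $\|Q-\hat Q\|_\infty\le\rho/2+2\varepsilon$. □

*Proof of Lemma 2* The value $\operatorname{co}Q(z)$ is the infimum of $\sum_j\alpha_jQ(z^j)$ over all representations of $z$ as a convex combination $\sum_j\alpha_jz^j$. So there is a convex combination with

$$Q\Big(\sum_j\alpha_jz^j\Big)-\sum_j\alpha_jQ(z^j)>\rho-\varepsilon .$$

By continuity we may take the points and weights rational, and by repeating points we may take the weights equal. Then $Q(\bar z)>\kappa+\rho-\varepsilon>\kappa$, so the points are not all equal.

Statement (i) follows from $\operatorname{co}Q\ge Q-\rho$. By continuity, $Q\ge\kappa+\rho-2\varepsilon$ on a neighbourhood of $\bar z$. Since $Q$ is bounded below by an affine function, (ii) also holds outside this neighbourhood once $L$ is large enough. □
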